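# The price of triangular splitting in algorithms for the Riccati equation with a nonsingular M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several algorithms for the Riccati equation with a nonsingular M-matrix avoid a factorization by replacing a coefficient with its triangular part. We determine how many iterations this can cost. Iteration counts are compared in a weighted norm, uniformly in the dimension, up to a factor 2 in the tolerance and lower-order additive terms. In this sense the mixed algorithm of Ivanov and Baeva needs at most $3/2$ times as many steps as the unsplit iteration with the same shifts. The constant is sharp, and no deterministic rule based on the matrices $A,C,D$ chooses the coefficient to be split with a better guarantee. With separate shifts, the same choice stays within a factor $1+e$ of the ALI method, which needs two new factorizations at every step.

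**MSC:** 15A24, 65F45.

**keywords:** M-matrix, Riccati equation, triangular splitting, iteration count, minimal nonnegative solution.

## 1 Introduction

Nonsymmetric algebraic Riccati equations occur in fluid queues and in transport theory [3, 9]. We study

$$\mathcal R(X):=XCX-XD-AX+B=0,\qquad K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\tag{1}$$

where $A,D$ are square and $K$ is a nonsingular M-matrix. Then (1) has a minimal nonnegative solution $S$, and $A-SC$, $D-CS$ are nonsingular M-matrices [7, 8]. Throughout,

$$a=\max_i a_{ii},\qquad d=\max_i d_{ii},\qquad \alpha\ge a,\qquad \beta\ge d,\qquad s=\alpha+\beta .$$

Bai, Guo and Xu [2] introduced, for $\alpha=\beta$, the alternately linearized implicit (ALI) iteration

$$\begin{aligned}Y^{(k)}(\alpha I+D-CX^{(k)})&=(\alpha I-A)X^{(k)}+B,\\ (\beta I+A-Y^{(k)}C)X^{(k+1)}&=Y^{(k)}(\beta I-D)+B,\end{aligned}\tag{2}$$

with $X^{(0)}=0$. Its coefficient matrices change at every step. Later methods keep them fixed and have the form

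$$\begin{aligned}Y^{(k)}(\alpha I+D+N_D)&=(\alpha I-A+X^{(k)}C)X^{(k)}+X^{(k)}N_D+B,\\ (\beta I+A+N_A)X^{(k+1)}&=Y^{(k)}(\beta I-D+CY^{(k)})+N_AY^{(k)}+B,\end{aligned}\tag{3}$$

with $X^{(0)}=0$, $0\le N_A\le aI-A$ and $0\le N_D\le dI-D$. Let $-U_A$ and $-U_D$ be the strictly upper triangular parts of $A$ and $D$. Four choices have been studied.

| Method | $N_A$ | $N_D$ | Source |
|---|---|---|---|
| NALI | $0$ | $0$ | Guan and Lu [6] |
| MALI | $U_A$ | $U_D$ | Guan [5] |
| TD | $0$ | $U_D$ | Ivanov and Yang [12], with $\alpha=\beta$ |
| TA | $U_A$ | $0$ | Ivanov and Baeva [11], with $\alpha=\beta$ |

The methods TA and TD need only one factorization. The *mixed algorithm* [11, Algorithm 3] takes $\alpha=\beta=\max(a,d)$ and uses TA if $a<d$ and TD otherwise. (We read its step 5 with this shift in both half-steps.) The rule is supported in [11] by experiments. We ask how much the splitting can cost, and whether this is the right rule.

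Monotonicity arguments of the kind used by Guo and Laub [9] show that splitting never accelerates (3). We know of no earlier bound in the opposite direction. Theorem 1 gives one for the nonlinear iterates themselves, with constants that depend neither on the dimension nor on the distance of $K$ from singularity. Theorem 3 shows that its leading constant is optimal. Section 3 deduces that the rule of [11] is a minimax rule. It also shows that, with separate shifts, the rule gives an algorithm within a universal factor of ALI, a property that MALI and the single-shift methods lack.

Our proofs use uniformization with two rates, as in the interpretation of doubling algorithms by Bean, Nguyen and Poloni [3]. Their alternating sequence of events corresponds to our fast counter without marks. The two-index recursion in Lemma 4 is in the spirit of Crandall and Liggett [4]. The benefit of separate shifts is known for doubling algorithms [13].

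Inequalities, absolute values $|E|$ and positive parts $E_+$ are entrywise. We write $\mathbf 1$ for a vector of ones and $e_p$ for a coordinate vector. The largest even and the largest odd integer not exceeding $i$ are $\operatorname{ev}(i)$ and $\operatorname{od}(i)$. Constants $c,c_1,c_2,\dots$ depend only on $a,d,\alpha,\beta$ unless stated otherwise.

## 2 Iterative methods and comparison properties

Fix positive vectors $u,v$ with

$$u^T(A-SC)\ge0,\qquad (D-CS)v\ge0,\tag{4}$$

and put $\|E\|=u^T|E|v$. Such vectors always exist. If $K$ has nonnegative row and column sums, vectors of ones will do. For a method P, let $k_{\rm P}(\varepsilon)$ be the least $k$ with $\|S-X^{(k)}\|\le\varepsilon\|S\|$.

**Definition.** Fix $a$, $d$ and the shifts. The *price* $\pi({\rm P}|{\rm Q})$ is the infimum of the numbers $\kappa'$ for which there is a $c$ such that

$$k_{\rm P}(2\varepsilon)\le\kappa'\,k_{\rm Q}(\varepsilon)+c\log(1/\varepsilon)\tag{5}$$

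for all $0<\varepsilon<1/2$, all equations (1) of any size with these $a,d$, and all $u,v$ satisfying (4).

Transposing (1) and reversing the order of the indices interchanges $(a,\alpha)$ with $(d,\beta)$, TA with TD, and the two half-steps. No argument below depends on which half-step comes first. Hence every statement has a *mirror image*.

Write $Z_{2k}=X^{(k)}$ and $Z_{2k+1}=Y^{(k)}$. The first lemma is standard.

**Lemma 1.** *(i) For (2) and (3), the sequence $Z_i$ increases to $S$.*

*(ii) No $Z_i$ decreases if $\alpha,\beta,N_A,N_D$ in (3) are decreased within their ranges, or if (3) is replaced by (2).*

**Proof.** The first half-step is $Y=\Phi(X)=X+\mathcal R(X)M^{-1}$, where $M=\alpha I+D+N_D$ in (3) and $M=\alpha I+D-CX$ in (2). For $0\le X\le S$ the matrix $M$ is a nonsingular M-matrix. By (2) and (3), $\Phi$ preserves order on this interval, and $\Phi(S)=S$. With $H=Y-X$ we have

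$$\mathcal R(Y)=(\alpha I-A+XC)H+H(M-\alpha I-D+CY).$$

The last factor is $N_D+CY$ or $CH$. Thus $\mathcal R(X)\ge0$ implies $X\le Y\le S$ and $\mathcal R(Y)\ge0$. The second half-step is symmetric. The limit is a nonnegative solution not exceeding $S$, which proves (i).

Each change in (ii) decreases $M$ and so increases $M^{-1}$. If $\hat\Phi$ is the new map, $0\le X\le\hat X\le S$ and $\mathcal R(X)\ge0$, then $\Phi(X)\le\hat\Phi(X)\le\hat\Phi(\hat X)$. Induction gives (ii). ∎

We now define the leading constant. For $b\ge\beta$ put

$$p_{-1}=0,\qquad(\alpha+b)p_q=b-d\,p_{q-1},\qquad \Sigma_\ell(b)=b\sum_{q=0}^{\ell-1}(1-p_q).$$

Then $0\le p_q\le p_0=b/(\alpha+b)$. With $x=d/(\alpha+b)$ and $g=b/(\alpha+b+d)$ we get $p_q=g(1-(-x)^{q+1})$, and therefore

$$\Sigma_\ell(b)=\ell(\alpha+d)g-d\,g^2\big(1-(-x)^\ell\big).\tag{6}$$

Set

$$\kappa=\sup_{\ell\ge1}\frac{\Sigma_\ell(\beta+a)}{\Sigma_\ell(\beta)},\qquad F(h)=\frac{(\beta+a)(s+h)}{\beta\,(s+a+h)}.$$

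**Lemma 2.** *We have $F(d)\le\kappa\le1+a/\beta$. If $2\alpha\ge d$, then $\kappa=F(d)$.*

**Proof.** By (6), the quotient defining $\kappa$ tends to $g(\beta+a)/g(\beta)=F(d)$ as $\ell\to\infty$.

Let $P(z)=\sum_{q\ge0}p_qz^q=b/[(1-z)(\alpha+b+dz)]$. The series

$$\frac{\partial}{\partial b}\,\frac{P(z)}{1-z}=\frac{(\alpha+dz)P(z)^2}{b^2}$$

has nonnegative coefficients. So $p_0+\dots+p_{\ell-1}$ is nondecreasing in $b$, and $\Sigma_\ell(b)/b$ is nonincreasing. This gives the upper bound.

Let $2\alpha\ge d$. By (6) it suffices to show that $g(1-(-x)^\ell)$ is nondecreasing in $b$. This is clear for even $\ell$, since $g$ increases and $x$ decreases. For odd $\ell$ the expression equals $(1-\alpha x/d)(1+x^\ell)/(1+x)$. Here $x\le2/3$ and $0<d/\alpha-x\le2-x$. Its logarithmic derivative in $x$ is thus

$$\frac{\ell x^{\ell-1}}{1+x^\ell}-\frac1{1+x}-\frac1{d/\alpha-x}\le\ell\Big(\frac23\Big)^{\ell-1}-\frac43\le0.\qquad∎$$

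Next we introduce two random counters. Draw independent letters L, L′, R, R′ with probabilities $a/s$, $(\alpha-a)/s$, $d/s$, $(\beta-d)/s$. Let $\nu_t$ be the number of letters R among the first $t$. Fix in advance a 0–1 sequence $\mu=(\mu_1,\mu_2,\dots)$ with no infinite run of ones, and call the $l$-th letter R *marked* if $\mu_l=1$. Finite sequences are extended by zeros, and $\mathbb P_\mu$ denotes probability for given $\mu$. Each letter changes an integer counter $i$ as follows.

| | L | L′ | marked R | unmarked R, or R′ |
|---|---|---|---|---|
| slow counter | $i-1$ | $\operatorname{ev}(i)$ | $i-1$ | $\operatorname{od}(i)$ |
| fast counter | $\operatorname{ev}(i)$ | $\operatorname{ev}(i)$ | $i-1$ | $\operatorname{od}(i)$ |

An even counter decreases with probability $b/s$, where $b=\beta+a$ for the slow counter and $b=\beta$ for the fast one. Let $q_l$ be the number of consecutive ones in $\mu$ starting at $\mu_{l+1}$, and put

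$$G_\nu(b)=\frac{2b}{d}\sum_{l=0}^{\nu-1}(1-p_{q_l}).$$

**Lemma 3.** *(i) For either counter $i_t$, with its value of $b$,*

$$\Psi_t=i_t+G_{\nu_t}(b)+(1-2p_{q_{\nu_t}})\,1_{\{i_t\text{ even}\}}$$

*is a martingale with increments bounded by $3+2b/d$.*

*(ii) For all $\mu$ and $\nu$, $\ \kappa G_\nu(\beta)-G_\nu(\beta+a)\ge-4(\kappa+1)$.*

**Proof.** (i) Let $l=\nu_t$, $p=p_{q_l}$ and $p'=p_{q_{l+1}}$. Then $(\alpha+b)p=b-d\mu_{l+1}p'$. The term $G_{\nu_t}$ has expected increment $2b(1-p)/s$.

If $i_t$ is even, the other two terms together change by $-2(1-p)$ with probability $b/s$, and otherwise do not change. If $i_t$ is odd, they change by $-2p$ with probability $\alpha/s$, by $-2p'$ with probability $d\mu_{l+1}/s$, and otherwise do not change. In both cases the total expected increment is zero.

(ii) The list $q_0,\dots,q_{\nu-1}$ consists of complete blocks $(\ell-1,\dots,1,0)$, followed by at most one incomplete block $(\ell-1,\dots,\ell')$. A complete block contributes $\frac2d(\kappa\Sigma_\ell(\beta)-\Sigma_\ell(\beta+a))\ge0$. By (6), $\Sigma_\ell-\Sigma_{\ell'}$ differs from $(\ell-\ell')(\alpha+d)g$ by at most $2d$. Since $\kappa g(\beta)\ge g(\beta+a)$, the incomplete block contributes at least $-4(\kappa+1)$. ∎

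The next lemma connects the counters with the iterations. Define the nonnegative matrices

$$Q_0=I-(D+N_D)/d,\qquad Q_1=(N_D+CS)/d,$$

and for $\mu\in\{0,1\}^\nu$ put $W(\mu)=u^TSQ_{\mu_\nu}\cdots Q_{\mu_1}v$. By (4), $(Q_0+Q_1)v\le v$, so

$$\sum_{\mu\in\{0,1\}^\nu}W(\mu)\le\|S\|\qquad\text{for every }\nu.\tag{7}$$

**Lemma 4.** *Let $X^{(k)}$ be generated by (3). Let $\hat X^{(j)}$ be generated, with the same shifts,*

*(I) by (3) with the same $N_D$ and with $N_A=0$, or*

*(II) by (2), in which case we assume $N_D=0$.*

*Run a slow counter $i_t$ from $2k\ge2$ and a fast counter $j_t$ from $2j$ on the same letters. In case (II) the fast counter treats every R as unmarked. With $\theta=\min(\alpha,\beta)/s$ and $T=\lceil4k/\theta\rceil$,*

$$\begin{aligned}\|(\hat X^{(j)}-X^{(k)})_+\|\le{}&\sum_{t=1}^T\sum_{\nu=0}^t\sum_{\mu\in\{0,1\}^\nu}W(\mu)\,\mathbb P_\mu(\nu_t=\nu,\ i_t=0,\ j_t\ge1)\\&+(T+1)e^{-2\theta k}\|S\|.\end{aligned}\tag{8}$$

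**Proof.** For $i\ge1$, both half-steps of (3) can be written as

$$\begin{aligned}sZ_i={}&(\alpha I-A-N_A)Z_{\operatorname{ev}(i)}+N_AZ_{i-1}+Z_{\operatorname{od}(i)}(\beta I-D-N_D)\\&+Z_{i-1}N_D+Z_{i-1}CZ_{i-1}+B.\end{aligned}\tag{9}$$

For (2) the same formula holds with $N_A=0$, $N_D=0$ and the quadratic term $Z_{\operatorname{od}(i)}CZ_{\operatorname{ev}(i)}$. Since $aI-A-N_A\ge0$ and $Z_{\operatorname{ev}(i)}\ge Z_{i-1}$, the first two terms on the right of (9) add up to at least $(\alpha-a)Z_{\operatorname{ev}(i)}+(aI-A)Z_{i-1}$.

For half-step indices $i,j$ put $\Delta_{i,j}=(\hat Z_j-Z_i)_+$. Let $j'=j-1$ in case (I) and $j'=\operatorname{od}(j)$ in case (II). The quadratic term in the formula for $\hat Z_j$ is at most $\hat Z_{j'}C\hat Z_{\operatorname{ev}(j)}$, and

$$\begin{aligned}\hat Z_{j'}C\hat Z_{\operatorname{ev}(j)}-Z_{i-1}CZ_{i-1}&=\hat Z_{j'}C(\hat Z_{\operatorname{ev}(j)}-Z_{i-1})+(\hat Z_{j'}-Z_{i-1})CZ_{i-1}\\&\le SC\Delta_{i-1,\operatorname{ev}(j)}+\Delta_{i-1,j'}CS.\end{aligned}$$

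Subtract the formula for $Z_i$ from that for $\hat Z_j$, take positive parts, and multiply by $u^T$. By (4), $u^T(aI-A+SC)\le au^T$. Hence the rows $\delta_{i,j}=u^T\Delta_{i,j}$ satisfy, for $i,j\ge1$,

$$\begin{aligned}s\,\delta_{i,j}\le{}&a\,\delta_{i-1,\operatorname{ev}(j)}+(\alpha-a)\,\delta_{\operatorname{ev}(i),\operatorname{ev}(j)}+(\beta-d)\,\delta_{\operatorname{od}(i),\operatorname{od}(j)}\\&+d\,\delta_{\operatorname{od}(i),\operatorname{od}(j)}Q_0+d\,\delta_{i-1,j'}Q_1 .\end{aligned}$$

The five terms are the moves of the two counters on L, L′, R′, unmarked R and marked R.

Apply this inequality repeatedly, starting from $\delta_{2k,2j}v$. Stop expanding a term when one of its indices is zero or after $T$ expansions. A term with second index zero vanishes. In the other terms use $\delta\le u^TS$. The matrix factors in a term depend only on its marks, so we can group the terms by $\mu$.

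Terms with first index zero contribute at most the triple sum in (8). By (7), the remaining terms contribute at most $(T+1)\|S\|\sup_\mu\mathbb P_\mu(i_T\ge1)$. Each letter decreases $i_t$ with conditional probability at least $\theta$. Hoeffding's inequality [10] gives

$$\mathbb P_\mu(i_T\ge1)\le\mathbb P\big(\mathrm{Bin}(T,\theta)\le\theta T/2\big)\le e^{-\theta^2T/2}\le e^{-2\theta k}.\qquad∎$$

**Theorem 1.** *Let $X^{(k)}$ and $\hat X^{(j)}$ be as in case (I) of Lemma 4, with iteration counts $k(\varepsilon)$ and $\hat k(\varepsilon)$. There are $c_1,c_2,c_3>0$ with the following properties.*

*(i) For $k\ge1$ and $0\le j\le k/\kappa$,*

$$\|(\hat X^{(j)}-X^{(k)})_+\|\le c_1k^2\exp\!\Big(-c_2\frac{(k-\kappa j)^2}{k}\Big)\|S\|.$$

*(ii) For $0<\varepsilon<1/2$ and $\Lambda=\log\big((\hat k(\varepsilon)+2)/\varepsilon\big)$,*

$$k(2\varepsilon)\le\kappa\,\hat k(\varepsilon)+c_3\Big(\sqrt{\hat k(\varepsilon)\Lambda}+\Lambda\Big).$$

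*In particular, the price of the first iteration relative to the second is at most $\kappa$.*

**Proof.** (i) Put $\lambda=k-\kappa j$ and fix $\mu$. Let $\Psi_t$ and $\hat\Psi_t$ be the martingales of the slow and the fast counter. Then $\mathcal M_t=\kappa\hat\Psi_t-\Psi_t$ is a martingale whose increments are bounded by a constant $c$. On the event $\{i_t=0,\ j_t\ge1\}$, Lemma 3 gives

$$\mathcal M_t-\mathcal M_0\ge2\lambda+\kappa G_{\nu_t}(\beta)-G_{\nu_t}(\beta+a)-2(\kappa+1)\ge2\lambda-6(\kappa+1).\tag{10}$$

Azuma's inequality [1] states that $\mathbb P(\mathcal M_t-\mathcal M_0\ge y)\le\exp(-y^2/(2c^2t))$ for $y\ge0$. Since $t\le T=O(k)$, each probability in (8) is at most $c_4e^{-c_5\lambda^2/k}$, uniformly in $\mu$. Now sum using (7), and note that $e^{-2\theta k}\le e^{-2\theta\lambda^2/k}$.

(ii) Take $j=\hat k(\varepsilon)$ and $k=\lceil\kappa j+c_6(\sqrt{j\Lambda}+\Lambda)\rceil$ with $c_6\ge1$. Then $\lambda^2/k\ge c_6\Lambda/(2\kappa)$, while $\log k=O(\Lambda+\log c_6)$. For a large enough constant $c_6$, the bound in (i) is at most $\varepsilon\|S\|$. The claim follows from

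$$0\le S-X^{(k)}\le S-\hat X^{(j)}+(\hat X^{(j)}-X^{(k)})_+ .$$

Finally, (ii) implies (5) for every $\kappa'>\kappa$. ∎

When $N_D=0$, marks come only from the matrix $CS$. They are rare if $a$ is much smaller than $d$, and this allows a comparison with ALI.

**Theorem 2.** *Let $\alpha=a\le d=\beta$, and let $X^{(k)}$, $\hat X^{(j)}$ be as in case (II) of Lemma 4. Then all conclusions of Theorem 1 hold with $\kappa$ replaced by $1+e$.*

**Proof.** Put $r=a/d$ and $\xi=u^TS$. By (4), $u^TSCS\le u^TAS\le a\xi$, so $\xi Q_1\le r\xi$. By (1), $S(D-CS)=B-AS\ge-aS$, so $\xi(Q_0+Q_1)\le(1+r)\xi$. Hence $\xi(Q_0+eQ_1)\le(1+er)\xi$. Writing $|\mu|$ for the number of marks, we obtain

$$\sum_{\mu\in\{0,1\}^\nu}e^{|\mu|}W(\mu)\le(1+er)^\nu\|S\|\le e^{er\nu}\|S\|.$$

Let $\lambda=k-(1+e)j\ge0$. The sequences with $|\mu|>er\nu+\lambda/2$ have total weight at most $e^{-\lambda/2}\|S\|$. They contribute at most $(T+1)^2e^{-\lambda/2}\|S\|$ to (8), and $\lambda\ge\lambda^2/k$.

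All other sequences satisfy $|\mu|\le\min(er,1)\nu+\lambda/2$. For the slow counter $b=a+d$, and

$$b(p_0-p_q)=\frac{bd\,p_{q-1}}{a+b}\le\frac{d\,b^2}{(a+b)^2}.$$

Since $q_l\ge1$ exactly when $\mu_{l+1}=1$, it follows that

$$G_\nu(a+d)\le2\nu\,\frac{r(1+r)}{1+2r}+2|\mu|\,\frac{(1+r)^2}{(1+2r)^2}.$$

The fast counter sees no marks, so its sum is $\hat G_\nu=2\nu r/(1+r)$. Therefore $G_\nu(a+d)\le\sigma\hat G_\nu+\lambda$, where

$$\sigma=1+\frac{r^2}{1+2r}+\min\Big(e,\frac1r\Big)\Big(1-\frac{r(1+r-r^2)}{(1+2r)^2}\Big).$$

For $r\le1/2$ we have $r(1+2r)\le1\le e(1+r-r^2)$, which gives $\sigma\le1+e$. For $r\ge1/2$ we have $\sigma\le1+\frac13+2<1+e$.

As in (10), the martingale $(1+e)\hat\Psi_t-\Psi_t$ has increased by at least $\lambda-2(2+e)$ on the event $\{\nu_t=\nu,\ i_t=0,\ j_t\ge1\}$. The proof now ends like that of Theorem 1. ∎

Theorems 1 and 2 also hold, with the same proofs, for an irreducible singular M-matrix $K$. In that case $A-SC$ and $D-CS$ are irreducible M-matrices [8], so vectors satisfying (4) still exist.

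**Theorem 3.** *For all $a,d,\alpha,\beta$, with the same shifts in both methods:*

*(i) $\pi({\rm MALI}|{\rm TD})=\kappa$;*

*(ii) $F(\min(a,d))\le\pi({\rm TA}|{\rm TD})\le\pi({\rm TA}|{\rm NALI})\le\kappa$. If $a\ge d$, all four numbers equal $F(d)$.*

**Proof.** The upper bounds follow from Theorem 1, and Lemma 1 gives $k_{\rm NALI}\le k_{\rm TD}$. The lower bounds are proved in Examples 1 and 2 of Section 4. If $a\ge d$, then $\kappa=F(d)$ by Lemma 2. ∎

## 3 Algorithms

By symmetry we assume $a\le d$ and put $r=a/d$. The rule of [11] then selects TA; for $r=1$ the two choices are mirror images. The *regret* of a rule that chooses between TA and TD is its price, defined by (5) with $k_{\rm Q}=\min(k_{\rm TA},k_{\rm TD})$.

**Theorem 4.** *(i) For the single shift $\alpha=\beta=d$,*

$$1+\frac r2\le\pi({\rm TA}|{\rm TD})\le\pi({\rm TA}|{\rm NALI})\le\frac{3(1+r)}{3+r},\qquad\pi({\rm TD}|{\rm TA})=\frac{2(2+r)}{3+r}.$$

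*(ii) For the separate shifts $\alpha=a$, $\beta=d$,*

$$1+\frac{2r^2}{1+3r}\le\pi({\rm TA}|{\rm TD})\le\pi({\rm TA}|{\rm NALI})\le\begin{cases}1+r/2,&r\ge1/2,\\1+r,&r<1/2,\end{cases}$$

*and $\pi({\rm TD}|{\rm TA})=1+1/(2r)$.*

*(iii) In both cases $\pi({\rm TA}|{\rm NALI})\le3/2$, with equality for $r=1$, and $\pi({\rm TA}|{\rm TD})<\pi({\rm TD}|{\rm TA})$ for $r<1$. No deterministic rule that depends only on $A,C,D$ has smaller regret than always choosing TA.*

**Proof.** For (i) and (ii), substitute the shifts into Lemma 2, Theorem 3(ii) and the mirror image of the latter. The inequalities in (iii) follow by comparing the bounds.

Always choosing TA has regret $\pi({\rm TA}|{\rm TD})$. Take any $\kappa'<\pi({\rm TA}|{\rm TD})$ and any $c$. Since also $\kappa'<\pi({\rm TD}|{\rm TA})$, there are two equations with the given $a,d$ such that the first violates (5) for $({\rm P},{\rm Q})=({\rm TA},{\rm TD})$ and the second for $({\rm TD},{\rm TA})$.

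Form the direct sums of their matrices $A,C,D$ and of their weights $u,v$. If the rule selects TA for these matrices, take $B=B_1\oplus0$. Otherwise take $B=0\oplus B_2$. Conditions (4) hold, and the iterates are those of the corresponding equation, bordered by zeros. Thus the rule violates (5). ∎

So the rule of [11] is optimal in this sense, but its single shift can be improved at no extra cost per step.

**Algorithm M2.**

1. Compute $a$ and $d$. Set $\alpha=a$, $\beta=d$ and $X^{(0)}=0$.
2. If $a<d$, set $N_A=U_A$, $N_D=0$ and factorize $aI+D$.
3. Otherwise set $N_A=0$, $N_D=U_D$ and factorize $dI+A$.
4. Apply (3) until the stopping test is satisfied.

**Theorem 5.** *Let $r=\min(a,d)/\max(a,d)$, and let NALI, MALI and ALI use the shifts $\alpha=a$, $\beta=d$.*

*(i) Every iterate of M2 is entrywise at least as close to $S$ as the corresponding iterate of MALI or of the mixed algorithm.*

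*(ii) For every $r$, $\ \pi({\rm M2}|{\rm NALI})\le3/2$ and $\pi({\rm M2}|{\rm ALI})\le1+e$.*

*(iii) We have $\pi({\rm MALI}|{\rm M2})=1+1/(2r)$. Every iteration (3) with $\alpha=\beta=\max(a,d)$ and triangular or no splitting has price at least $(1+r)/(2r)$ relative to M2.*

**Proof.** Part (i) is Lemma 1. Part (ii) follows from Theorems 4 and 2. The first claim of (iii) follows from Lemma 2 and Theorem 3(i), or their mirror images. The second is Example 3 below. ∎

ALI is at least as fast as M2 by Lemma 1. Hence the methods in (iii) have unbounded price relative to ALI as $r\to0$.

## 4 Examples

The examples prove the lower bounds. The first two use the following observation. Suppose that a family of equations, indexed by $m$, satisfies

$$\lim_{m\to\infty}\frac{\|S-X^{(\lfloor\tau m\rfloor)}\|}{\|S\|}=\vartheta\,(1-\tau/\tau_{\rm P})_+\qquad\text{for all }\tau>0\tag{11}$$

for method P, with $\vartheta>0$, and likewise for Q. For fixed small $\varepsilon$, we then have $k_{\rm P}(2\varepsilon)/m\to\tau_{\rm P}(1-2\varepsilon/\vartheta)$ and $k_{\rm Q}(\varepsilon)/m\to\tau_{\rm Q}(1-\varepsilon/\vartheta)$. Letting $\varepsilon\to0$ gives $\pi({\rm P}|{\rm Q})\ge\tau_{\rm P}/\tau_{\rm Q}$.

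These two examples contain a small parameter $\eta>0$ that makes $K$ nonsingular. The solution and the weights do not depend on $\eta$, and each iterate is continuous at $\eta=0$. For each $m$, choose $\eta$ so that the first $m^2$ relative errors are within $1/m$ of their values at $\eta=0$. It then suffices to verify (11) for $\eta=0$.

Let $J_m$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere.

**Example 1.** Fix $\ell\ge2$ and take

$$A=a(I-J_m),\qquad D=d\big(I-(1-\eta)(J_\ell+e_\ell e_1^T)\big),\qquad C=0,\qquad B=(ae_m+d\eta\mathbf 1)\mathbf 1^T.$$

Then $K$ is a block triangular nonsingular M-matrix, $S=\mathbf 1\mathbf 1^T$, and vectors of ones satisfy (4). At $\eta=0$, formula (9) gives, for $E_i=S-Z_i$,

$$sE_i=aJ_mE_{i^*}+(\alpha-a)E_{\operatorname{ev}(i)}+(\beta-d)E_{\operatorname{od}(i)}+dE_{\operatorname{od}(i)}e_\ell e_1^T+dE_{i-1}J_\ell .$$

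Here $i^*=i-1$ for MALI and $i^*=\operatorname{ev}(i)$ for TD.

This recursion has a probabilistic solution. The entry $(E_i)_{pl}$ is the probability that a counter started at $i$ reaches zero having read at most $m-p$ letters L. The counter is slow for MALI and fast for TD. The marks are periodic, with $\ell-1$ ones and one zero in each period, and $l$ fixes their phase.

By Lemma 3(i) and the law of large numbers, the counter falls at the average rate $2\Sigma_\ell(b)/(\ell s)$ per letter. Letters L occur at the rate $a/s$. Descending from $2k$ therefore uses $(1+o(1))\,ak\ell/\Sigma_\ell(b)$ letters L.

Averaging over $p$ and $l$ gives (11) with $\vartheta=1$ and $\tau_{\rm P}=\Sigma_\ell(b)/(a\ell)$. Hence

$$\pi({\rm MALI}|{\rm TD})\ge\Sigma_\ell(\beta+a)/\Sigma_\ell(\beta)\qquad(\ell\ge2).$$

For $\ell=1$ this quotient is $F(0)<F(d)$, so it does not affect the supremum. This proves Theorem 3(i).

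**Example 2.** Fix $0<h<\min(a,d)$ and take

$$A=\begin{pmatrix}a&0\\0&a(I-J_m)\end{pmatrix},\quad D=\begin{pmatrix}h+\eta&0\\0&d\end{pmatrix},\quad C=e_1e_1^T,\quad B=\begin{pmatrix}h(a+\eta)&0\\ae_m+\eta\mathbf 1&0\end{pmatrix}.$$

Since $D-CA^{-1}B=\operatorname{diag}(\eta(1-h/a),d)$, the matrix $K$ is a nonsingular M-matrix. The first column of $S$ is $(h,\mathbf 1^T)^T$, and the second is zero. The vectors $v=\mathbf 1$ and $u=(m/(a-h),\mathbf 1^T)^T$ satisfy (4), and $\|S\|=ma/(a-h)$. As $D$ is diagonal, TD coincides with NALI.

Let $\eta=0$, and write the first column of $S-Z_i$ as $(\zeta_i,f_i^T)^T$, where $0\le\zeta_i\le h$ and $0\le f_i\le\mathbf 1$. Each half-step multiplies $\zeta_i$ by at most $1-(a-h)/(s+a)$, so $\sum_i\zeta_i$ converges independently of $m$. Moreover,

$$f_i=\varphi_i(J_m)f_{i-1}+\zeta_{i-1}M_i^{-1}(\mathbf 1-f_{i-1}),\qquad\varphi_i(J_m)=I-aM_i^{-1}(I-J_m).$$

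For odd $i$, $M_i=(\alpha+h)I$. For even $i$, $M_i=(\beta+a)I$ in TA and $M_i=\beta I+a(I-J_m)$ in TD. The corresponding functions $\varphi_i(z)$ are

$$1-\frac{a(1-z)}{\alpha+h},\qquad1-\frac{a(1-z)}{\beta+a},\qquad\frac{\beta}{\beta+a(1-z)}.$$

They are the generating functions of nonnegative integer random variables $\chi_i$, which we take independent. Their means are $a/(\alpha+h)$, $a/(\beta+a)$ and $a/\beta$.

The $p$-th entry of $\varphi_i(J_m)\mathbf 1$ is $\mathbb P(\chi_i\le m-p)$, and $M_i^{-1}\mathbf 1\le\mathbf 1/\min(\alpha,\beta)$. Hence, for any fixed $i_0<2k$,

$$\mathbb P\Big(\sum_{i=1}^{2k}\chi_i\le m-p\Big)\le(f_{2k})_p\le\mathbb P\Big(\sum_{i=i_0+1}^{2k}\chi_i\le m-p\Big)+\frac{\sum_{i\ge i_0}\zeta_i}{\min(\alpha,\beta)}.$$

Put $k=\lfloor\tau m\rfloor$ and average over $p$. Let $m\to\infty$ and then $i_0\to\infty$. The law of large numbers gives (11) with $\vartheta=1-h/a$ and

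$$\frac1{\tau_{\rm TA}}=\frac a{\alpha+h}+\frac a{\beta+a},\qquad\frac1{\tau_{\rm TD}}=\frac a{\alpha+h}+\frac a\beta .$$

Thus $\pi({\rm TA}|{\rm TD})\ge F(h)$. Letting $h\uparrow\min(a,d)$ proves Theorem 3(ii).

**Example 3.** Take $A=\operatorname{diag}(a,\eta)$, $D=\operatorname{diag}(d,\eta)$, $C=0$ and $B=e_2e_2^T$. The triangular splittings are trivial, and each step multiplies the error by

$$\frac{(\alpha-\eta)(\beta-\eta)}{(\alpha+\eta)(\beta+\eta)}.$$

So $k(\varepsilon)\sim\log(1/\varepsilon)/[2\eta(1/\alpha+1/\beta)]$ as $\eta\to0$. Compare the single shift with the shifts $a,d$, and then let $\varepsilon\to0$. This gives the lower bound $(1+r)/(2r)$ in Theorem 5(iii).

Table 1 lists values from Theorem 4. An interval gives lower and upper bounds.

**Table 1.** Price of each choice relative to the other, for $a\le d$.

| $r$ | TA, single shift | TD, single shift | TA, separate shifts | TD, separate shifts |
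|---|---|---|---|---|
| $1$ | $3/2$ | $3/2$ | $3/2$ | $3/2$ |
| $1/2$ | $[5/4,\ 9/7]$ | $10/7$ | $[6/5,\ 5/4]$ | $2$ |
| $1/4$ | $[9/8,\ 15/13]$ | $18/13$ | $[15/14,\ 5/4]$ | $3$ |
| $\to0$ | $1$ | $4/3$ | $1$ | $\infty$ |

We have not determined the exact price of TA for $0<r<1$, and we do not claim that $1+e$ is optimal. All results concern iteration counts. Whether splitting saves time also depends on the cost of the factorization that it avoids.
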